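# The cost of uncertainty quantification beyond the MAP estimate in Golub–Kahan methods for Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Golub–Kahan bidiagonalization computes the maximum a posteriori (MAP) estimate of a linear inverse problem and leaves behind an approximation of the whole posterior distribution. We ask whether this by-product is accurate at the step where the MAP estimate becomes accurate. The answer is decided by the smallest relative gap $\gamma$ between the eigenvalues of the prior-preconditioned Hessian. For a family of problems of arbitrary sizes, a tolerance on the MAP estimate controls the total variation error, uniformly in the regularization parameter, if and only if $\gamma$ is bounded away from zero. As $\gamma\to0$, the worst-case number of additional steps is $(\frac52+o(1))\gamma^{-1}\log(1/\gamma)$. The information gain behaves differently. By treating the data as a random probe vector, we estimate it with no additional steps and no gap condition. The quadrature error is at most a harmonic number times the squared MAP error, and the statistical error is minimax optimal up to a constant among estimators based on the bidiagonalization.

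## 1 Introduction

In large inverse problems, a reconstruction is often affordable when a description of its uncertainty is not. It is therefore attractive to recycle the work spent on the reconstruction. Saibaba, Chung and Petroske [15] showed how to do this with the generalized Golub–Kahan (gen-GK) bidiagonalization. The Krylov basis built for the MAP estimate also defines an approximate posterior distribution and an estimate of the information gain. They describe the resulting approximation as coming for "free."

The setting is the model
$$d=As+\delta,\qquad \delta\sim\mathcal N(0,R),\qquad s\sim\rho_{\rm prior}=\mathcal N(\mu,\lambda^{-2}Q),\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, the matrices $R,Q$ are positive definite, and $s,\delta$ are independent. With $H=A^\top R^{-1}A$ and $b=d-A\mu$, the posterior is $\rho_{\rm post}=\mathcal N(s_{\rm post},\Gamma_{\rm post})$, where
$$\Gamma_{\rm post}=(\lambda^2Q^{-1}+H)^{-1},\qquad s_{\rm post}=\mu+\Gamma_{\rm post}A^\top R^{-1}b .$$

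The error bounds in [15] apply after a given number of steps. An accurate posterior is free, however, only if the steps needed for the MAP estimate are enough. This leads to our question: *when the MAP estimate has converged, has the approximate posterior converged too, and if not, how many steps are missing?* To our knowledge this has not been studied. A positive answer requires a lower bound on the number of steps that the MAP estimate takes, as well as an upper bound for the posterior.

**Overview of main contributions.** We work in exact arithmetic, with data drawn from (1.1).

- We prove that the posterior is free for a family of problems exactly when their relative eigenvalue gaps are bounded below. Otherwise the worst-case total variation (TV) error is $1$ at every tolerance (Theorem 3.2).
- We find the worst-case price of a small gap $\gamma$, with sharp constants. It is $\frac52\gamma^{-1}\log(1/\gamma)$ additional steps or, alternatively, a tolerance of $\exp(-\frac14\gamma^{-1}\log^2(1/\gamma))$ (Theorem 3.3).
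- We give an estimator of the information gain that is free for every spectrum, together with a matching lower bound (Theorems 4.1 and 4.2). For algebraically decaying spectra it is consistent, while the estimator of [15], at the same step, recovers a vanishing fraction of the information (Proposition 5.1).

The closest work is [15] and its data-space counterpart by Li [12], which bound the Kullback–Leibler (KL) error at a given step. Optimal low-rank updates were identified in [16]. Stankewitz and Szabó [17] give iteration counts that suffice for minimax contraction of Krylov posteriors in regression. Meyer, Musco and Musco [13] show that single-vector Krylov methods find a near-best rank-$J$ approximation in $O(J\log(1/\gamma)+\log n)$ steps at fixed accuracy, using only the leading gaps. Under a gap condition on the whole spectrum, our overhead is additive and independent of $J$ and $n$. Jia [10] analyzes Golub–Kahan low-rank approximations through Lagrange polynomials, a device that we also use.

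Log-determinants are commonly estimated by Lanczos quadrature with fresh random probes [3, 5, 18], and such probes are used in [7] to correct a Krylov covariance. These methods need additional matrix-vector products. Using the data in place of a probe has a precedent in the degrees of freedom for signal, which equal the expected prior penalty at the MAP estimate [14]. Bounding matrix function errors by linear system errors is the approach of [2]; our constant depends only on the number of steps.

Section 2 fixes the notation. Section 3 treats the posterior distribution, Section 4 the information gain, and Section 5 an example. Section 6 concludes, and all proofs are in Appendix A.

## 2 Background

### 2.1 The gen-GK approximation of the posterior

The gen-GK process [4] starts from $\beta_1u_1=b$ and $\alpha_1v_1=A^\top R^{-1}u_1$, and continues with
$$\beta_{i+1}u_{i+1}=AQv_i-\alpha_iu_i,\qquad \alpha_{i+1}v_{i+1}=A^\top R^{-1}u_{i+1}-\beta_{i+1}v_i .$$
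The positive scalars are chosen so that the $u_i$ are $R^{-1}$-orthonormal and the $v_i$ are $Q$-orthonormal. Let $V_k=[v_1,\dots,v_k]$. Let $B_k$ be the $(k+1)\times k$ lower bidiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$, and put $T_k=B_k^\top B_k$. The approximate posterior of [15] is $\widehat\rho_k=\mathcal N(s_k,\widehat\Gamma_k)$, where
$$\widehat\Gamma_k=(\lambda^2Q^{-1}+V_kT_kV_k^\top)^{-1},\qquad s_k=\mu+\widehat\Gamma_kA^\top R^{-1}b .$$
We set $\widehat\rho_0=\rho_{\rm prior}$ and keep all quantities constant after a breakdown. The errors are
$$D_k=D_{\rm KL}(\widehat\rho_k\|\rho_{\rm post}),\qquad \mathrm{TV}_k=\sup_E|\widehat\rho_k(E)-\rho_{\rm post}(E)| .$$

### 2.2 Whitened coordinates and the stopping rule

For the analysis only, we use $x=\lambda Q^{-1/2}(s-\mu)$ and
$$K=\lambda^{-2}Q^{1/2}HQ^{1/2},\qquad g=\lambda^{-1}Q^{1/2}A^\top R^{-1}b .$$
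The columns of $Q^{1/2}V_k$ are the Lanczos basis of $\mathcal K_k=\operatorname{span}\{g,\dots,K^{k-1}g\}$. The Lanczos matrix is $\lambda^{-2}T_k$, and $\|g\|=\alpha_1\beta_1/\lambda$. The eigenvalues $\vartheta_1\ge\vartheta_2\ge\cdots$ of $\lambda^{-2}T_k$ are the Ritz values.

Let $P_k$ be the orthogonal projector onto $\mathcal K_k$. In these coordinates, $\rho_{\rm post}$ has precision $I+K$ and mean $(I+K)^{-1}g$. The measure $\widehat\rho_k$ has precision $I+P_kKP_k$, and its mean is the $k$th conjugate gradient (CG) iterate for $(I+K)x=g$.

Let $h_1\ge\dots\ge h_r>0$ be the nonzero eigenvalues of $K$, with orthonormal eigenvectors $q_j$, and put $h_j=0$ for $j>r$. Under (1.1), $g$ has covariance $K+K^2$. Hence
$$g=\sum_{j\le r}g_jq_j,\qquad g_j=\sqrt{h_j(1+h_j)}\,\xi_j,\qquad \xi_j\ \text{i.i.d. }\mathcal N(0,1).\tag{2.1}$$
The optimality of CG gives
$$\Delta_k\equiv\|s_{\rm post}-s_k\|^2_{\Gamma_{\rm post}^{-1}}=\min_{\deg p\le k,\ p(-1)=1}\ \sum_jh_j\xi_j^2\,p(h_j)^2 .\tag{2.2}$$
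The minimum is attained by $p_k(t)=\prod_i(\vartheta_i-t)/(\vartheta_i+1)$, and the residuals $p_k(K)g$ are mutually orthogonal.

For a tolerance $\tau>0$, we say that the MAP estimate has converged at step
$$\kappa=\min\{k\ge0:\Delta_k\le\tau\}.$$
This is the first step at which every linear functional of $s_k$ is within $\sqrt\tau$ posterior standard deviations of its limit. Our upper bounds on the TV error also hold for any rule that stops later, such as the computable test $\|p_k(K)g\|^2\le\tau$.

## 3 Accuracy of the approximate posterior when the MAP estimate has converged

Define the *gap* of a problem $(A,R,Q)$ as $\min_{j<r}\log(h_j/h_{j+1})$, or $\infty$ if $r\le1$. It does not depend on $\lambda$ or on the overall noise level. Let $\mathcal F_\gamma$ be the set of all problems, of all sizes, with gap at least $\gamma$.

### 3.1 An a priori bound

We first show that the posterior needs only an additive number of steps beyond the number of significant eigenvalues.

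**Proposition 3.1.** *Let $\gamma,\varepsilon\in(0,1]$, consider a problem in $\mathcal F_\gamma$, and let $J=\#\{j:h_j>\varepsilon\sqrt\gamma\}$. Then $\mathbb E D_k\le\varepsilon^2$ whenever*
$$k\ge J+1+\frac6\gamma+3\sqrt{\frac{\log(1/\varepsilon)}\gamma}.$$

*Proof.* See Appendix A.2. ∎

### 3.2 When the posterior is free

For a family $\mathcal F$ of problems, the worst-case error $l$ steps after the MAP estimate has converged is
$$\mathcal R(\mathcal F,\tau,l)=\sup_{(A,R,Q)\in\mathcal F}\ \sup_{\lambda>0}\ \mathbb E\,\mathrm{TV}_{\kappa+l}.$$
A typical family consists of the successive discretizations of one inverse problem.

**Theorem 3.2.** *Let $\mathcal F$ be any nonempty family of problems.*

*(a) If the gaps in $\mathcal F$ are bounded away from zero, then $\mathcal R(\mathcal F,\tau,0)\to0$ as $\tau\to0$.*

*(b) Otherwise, $\mathcal R(\mathcal F,\tau,0)=1$ for every $\tau>0$.*

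*Proof.* See Appendix A.3. ∎

Thus the posterior is free exactly when $h_{j+1}/h_j$ stays below a fixed constant less than one. Decay like $e^{-j}$ qualifies, while $e^{-\sqrt j}$ and $j^{-p}$ do not. Exact multiplicities are a familiar obstacle for Krylov methods. Part (b) shows that one sufficiently small gap is also an obstacle, whatever the rest of the spectrum is. The same ratio condition appears in Laurent's criterion for Richardson extrapolation [11], and both results rest on polynomial extrapolation from the nodes.

### 3.3 The price of a small gap

When the gap is small, one can take additional steps or tighten the tolerance. Each remedy has a sharp threshold.

**Theorem 3.3.** *Fix $c>0$, write $L=\log(1/\gamma)$, and let $\gamma\to0$.*

*(a) For every fixed $\tau>0$,*
$$\mathcal R\big(\mathcal F_\gamma,\tau,\lceil cL/\gamma\rceil\big)\longrightarrow\begin{cases}0,&c>5/2,\\ 1,&c<5/2.\end{cases}$$

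*(b) With no additional steps,*
$$\mathcal R\big(\mathcal F_\gamma,e^{-cL^2/\gamma},0\big)\longrightarrow\begin{cases}0,&c>1/4,\\ 1,&c<1/4.\end{cases}$$

*Proof.* See Appendix A.4. ∎

Informally, $\frac52=2+\frac12$. For a geometric spectrum, the MAP estimate converges once the iteration has worked down to eigenvalues of size about $\gamma^{-2}$. The posterior requires the neglected eigenvalues to have a small sum of squares, which happens at size about $\gamma^{1/2}$. About $\frac52L/\gamma$ eigenvalues lie between these levels.

The lower bounds in Theorem 3.3 use only the rank of the update to the prior precision. They remain valid if $\widehat\Gamma_k$ is replaced by the optimal rank-$k$ update of [16].

## 4 Estimating the information gain

The D-optimal criterion $\phi_D=\log\det(I+K)$ is twice the expected information gain. The estimator of [15] is $\widehat\phi_k=\sum_i\log(1+\vartheta_i)$. It counts each Ritz value once, although one Ritz value may stand for many eigenvalues.

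### 4.1 The data as a probe vector

By (2.1), the starting vector is Gaussian, and its covariance is a known function of $K$. We can therefore estimate how many eigenvalues each Ritz value represents. With $y_i$ the unit eigenvectors of $T_k$, define
$$\widetilde\phi_k=\sum_i w_i\log(1+\vartheta_i),\qquad w_i=\frac{\alpha_1^2\beta_1^2\,(e_1^\top y_i)^2}{\lambda^2\,\vartheta_i(1+\vartheta_i)} .\tag{4.1}$$
Evaluating (4.1) requires no products with $A$, $A^\top$ or $Q$. Put
$$\widetilde\phi_\infty=\sum_j\xi_j^2\log(1+h_j),\qquad \sigma^2=2\sum_j\log^2(1+h_j).$$

**Theorem 4.1.** *For every problem, every data vector and every $k$,*
$$0\le\widetilde\phi_\infty-\widetilde\phi_k\le\Big(1+\frac12+\dots+\frac1{2k+1}\Big)\Delta_k,\tag{4.2}$$
*and the constant is best possible. Under (1.1), both $\widetilde\phi_\infty-\phi_D$ and $\widetilde\phi_\infty-2D_{\rm KL}(\rho_{\rm post}\|\rho_{\rm prior})$ have mean zero and variance at most $\sigma^2$.*

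*Proof.* See Appendix A.5. ∎

At step $\kappa$, the quadrature error (4.2) is at most $\tau(1+\log(2\kappa+1))$. The statistical error satisfies $\sigma/\phi_D\le(2\log(1+h_1)/\phi_D)^{1/2}$. It is small whenever no single direction carries a substantial share of the information.

### 4.2 Optimality

No other use of the bidiagonalization, even if it is run to completion, improves on $\sigma$ by more than a constant in the following minimax sense.

**Theorem 4.2.** *Fix distinct $t_1,\dots,t_p>0$ and multiplicities $n_1,\dots,n_p\ge1$, and let $\sigma^2=2\sum_in_i\log^2(1+t_i)$. Take $Q=I$, $R=I$, $\mu=0$, $\lambda=1$, $n=2\sum_in_i$, and $m$ sufficiently large. Consider any estimator of $\phi_D$ computed from all the scalars and vectors produced by gen-GK. Its root mean square error is at least $\sigma/5$ for some $A$ such that the nonzero eigenvalues of $K$ are the $t_i$, with multiplicities in $[n_i,2n_i]$.*

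*Proof.* See Appendix A.5. ∎

On each of these problems, $\widetilde\phi_\infty$ has root mean square error at most $\sqrt2\,\sigma$.

### 4.3 Discussion

The two estimators rely on different assumptions. The estimator $\widehat\phi_k$ is a lower bound for any data, and it can be the more accurate one when the gaps are large. The estimator $\widetilde\phi_k$ needs no spectral assumption, but it uses the statistical model. If the true second moment matrix of $b$ lies between $c_1$ and $c_2$ times the one implied by (1.1), then $\mathbb E\widetilde\phi_\infty\in[c_1\phi_D,c_2\phi_D]$, because $\widetilde\phi_\infty$ is a positive semidefinite quadratic form in $b$.

## 5 An example with algebraic decay

Algebraic decay is the usual model for tomography with a Matérn prior. In this case the failure in Theorem 3.2(b) occurs throughout the small-$\lambda$ regime.

**Proposition 5.1.** *Fix $p>1$, $c_1,c_2>0$ and $\tau>0$. Suppose that $c_1\lambda^{-2}j^{-p}\le h_j\le c_2\lambda^{-2}j^{-p}$ for $j\le r$, with multiplicities allowed. Let $N=\lambda^{-2/p}\to\infty$, with $r\ge N$. Then $\mathrm{TV}_\kappa\to1$ in probability, and*
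$$\frac{\widehat\phi_\kappa}{\phi_D}=O_{\mathbb P}\big(N^{-2/(p+2)}\log^2N\big),\qquad \frac{\widetilde\phi_\kappa}{\phi_D}=1+O_{\mathbb P}\big(N^{-1/2}\big).$$

*Proof.* See Appendix A.6. ∎

## 6 Conclusions

Convergence of the MAP estimate guarantees an accurate gen-GK posterior exactly when the relative eigenvalue gaps are bounded below, and we have found the sharp worst-case price as the gap closes. The information gain can be estimated from the same run for any spectrum, once the Ritz values are reweighted.

Several questions remain. We have taken $\lambda$ as given, whereas hybrid methods choose it, and the stopping step, from the data. We have not treated rounding errors or carried out numerical experiments. It would also be useful to know whether, for a block method of size $B$, the gap condition becomes a condition on $h_j/h_{j+B}$.

## Appendix A. Proofs

### A.1 Auxiliary lemmas

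**Lemma A.1.** *The following hold for all data.*

*(a) $D_k$ is nonincreasing in $k$, and for $0\le J\le r$,*
$$2D_k\le\Delta_k+\sum_{j\le J}h_j\|(I-P_k)q_j\|^2+\frac12\sum_{j>J}h_j^2 .$$

*(b) The eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $(I-P_k)K(I-P_k)$ satisfy $\nu_i\ge h_{k+i}$, and*
$$1-\mathrm{TV}_k\le\Big(1+\frac14\sum_i\frac{\nu_i^2}{1+\nu_i}\Big)^{-1/4}.$$

*Proof.* Write $P=P_k$ and pad the Ritz values with zeros.

(a) Splitting into blocks along the range and kernel of $P$ gives
$$\operatorname{tr}[(I+K)(I+PKP)^{-1}]-n=\operatorname{tr}(K-PKP).$$
The Gaussian KL formula therefore becomes
$$2D_k=\Delta_k+\sum_j[\psi(h_j)-\psi(\vartheta_j)],\qquad \psi(t)=t-\log(1+t).$$
By interlacing, $\vartheta_j\le h_j$ and $\vartheta_j$ is nondecreasing in $k$. Since $\psi$ is increasing and $\Delta_k$ is nonincreasing, $D_k$ is nonincreasing.

Bound the terms with $j>J$ by $h_j^2/2$, and the others by $h_j-\vartheta_j$. The $\vartheta_j$ are the eigenvalues of $K^{1/2}PK^{1/2}$, so Ky Fan's maximum principle gives $\sum_{j\le J}\vartheta_j\ge\sum_{j\le J}h_j\|Pq_j\|^2$. This proves (a).

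(b) The first claim is Cauchy interlacing. Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of the pencil $(I+K,\,I+PKP)$. Applying the Courant–Fischer theorem to subspaces of $\ker P$ gives $t_i\ge1+\nu_i$ whenever $\nu_i>0$.

The quantity $1-\mathrm{TV}_k$ is at most the affinity $\int\sqrt{d\widehat\rho_k\,d\rho_{\rm post}}$. For Gaussians with any means, the affinity is at most $\prod_i(1+(t_i-1)^2/(4t_i))^{-1/4}$. Finish with $\prod(1+a_i)\ge1+\sum a_i$ for $a_i\ge0$. ∎

For a set $S\subset\{1,\dots,r\}$ indexing distinct eigenvalues, write
$$\ell_{j,S}(t)=\prod_{i\in S\setminus\{j\}}\frac{t-h_i}{h_j-h_i},\qquad j\in S.$$
We abbreviate this to $\ell_{j,k}$ when $S=\{1,\dots,k\}$. Part (a) of the next lemma is the deflated Chebyshev bound of [1]. Part (b) is a probabilistic version of the reduction to $k+1$ nodes in [9].

**Lemma A.2.** *(a) For $0\le J\le r$ and $l\ge0$,*
$$\mathbb E\Delta_{J+l}\le4\exp\Big(-\frac{4l}{\sqrt{1+h_{J+1}}}\Big)\prod_{i\le J}\Big(\frac{h_i}{1+h_i}\Big)^2\sum_{j>J}h_j .$$

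*(b) For every $S$ as above,*
$$\mathbb P(\kappa<|S|)\le\sqrt\tau\,\prod_{i\in S}(1+h_i^{-1})\sum_{j\in S}\frac{|\ell_{j,S}(0)|}{\sqrt{h_j}} .$$

*Proof.* (a) In (2.2), take $\prod_{i\le J}(h_i-t)/(h_i+1)$ times the degree-$l$ Chebyshev polynomial for $[0,h_{J+1}]$, normalized at $-1$. On that interval, the second factor has modulus at most $2\exp(-2l/\sqrt{1+h_{J+1}})$. If $J=r$, the first factor alone gives zero.

(b) Let $S$ be nonempty. If $\kappa<|S|$, some $p$ of degree less than $|S|$ has $p(-1)=1$ and $\sum_jh_j\xi_j^2p(h_j)^2\le\tau$. Put $a_j=|\ell_{j,S}(-1)|/\sqrt{h_j}$. Interpolation and the Cauchy–Schwarz inequality give
$$1=\Big(\sum_{j\in S}p(h_j)\ell_{j,S}(-1)\Big)^2\le\tau\sum_{j\in S}\frac{a_j^2}{\xi_j^2}.$$
Since $\mathbb Ee^{-t/\xi_1^2}=e^{-\sqrt{2t}}$, the last sum has the law of $(\sum a_j)^2/\xi_1^2$. The probability is thus at most $\mathbb P(|\xi_1|\le\sqrt\tau\sum a_j)\le\sqrt\tau\sum a_j$. Finally,
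$$|\ell_{j,S}(-1)|=|\ell_{j,S}(0)|\prod_{i\in S\setminus\{j\}}(1+h_i^{-1}).\qquad∎$$

**Lemma A.3.** *If $j\le k\le r$ and $h_1,\dots,h_k$ are distinct, then*
$$\mathbb E\,h_j\|(I-P_k)q_j\|^2\le2|\ell_{j,k}(0)|\Big(\sum_{i>k}h_i(1+h_i)\Big)^{1/2}.$$

*Proof.* The space $\mathcal K_k$ contains
$$\ell_{j,k}(K)g/g_j=q_j+\sum_{i>k}\ell_{j,k}(h_i)\,(g_i/g_j)\,q_i ,$$
and $|\ell_{j,k}(h_i)|\le|\ell_{j,k}(0)|$ for $i>k$. Therefore $\|(I-P_k)q_j\|^2\le\min(1,X/\xi_j^2)$, where $X=\ell_{j,k}(0)^2h_j^{-2}\sum_{i>k}g_i^2$ is independent of $\xi_j$. Given $X$, the expectation is at most
$$(2\pi)^{-1/2}\int_{\mathbb R}\min(1,X/t^2)\,dt\le2\sqrt X.$$
Now apply Jensen's inequality. ∎

### A.2 Proof for Section 3.1

*Proof of Proposition 3.1.* Put $\eta=\varepsilon\sqrt\gamma$ and $a=\log(1/\eta)$. For $k\ge J$, let $\Pi_k=\prod_{J<i\le k}(h_i/\eta)$, which is at most $1$. We repeatedly use $\sum_{i\ge0}e^{-\gamma i}\le2/\gamma$.

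Comparison with an integral gives $\prod_{i\ge1}(1-e^{-\gamma i})^{-1}\le e^{\pi^2/(6\gamma)}$. Hence, for $j\le k\le r$,
$$|\ell_{j,k}(0)|=\prod_{i<j}\frac1{1-h_j/h_i}\prod_{j<i\le k}\frac{h_i/h_j}{1-h_i/h_j}\le e^{\pi^2/(3\gamma)}\prod_{j<i\le k}\frac{h_i}{h_j}.$$
The last product is at most $e^{-\gamma(k-j)}$. If $j\le J\le k$, it is also at most $e^{-\gamma(J-j)}\Pi_k$. With $\Lambda=2\gamma^{-1}e^{\pi^2/(3\gamma)}$, we obtain
$$\sum_{j\le k}|\ell_{j,k}(0)|\le\Lambda,\qquad \sum_{j\le J}|\ell_{j,k}(0)|\le\Lambda\Pi_k .\tag{A.1}$$

Let $J\le k\le r$. Then $\sum_{i>k}h_i(1+h_i)\le4h_{k+1}/\gamma$ and $\Pi_k^2h_{k+1}\le\Pi_{k+1}$. We bound the three terms of Lemma A.1(a), using Lemma A.2(a) with $k$ deflated eigenvalues for the first, and Lemma A.3 with (A.1) for the second:
$$2\,\mathbb ED_k\le\frac8\gamma\Pi_{k+1}+\frac{4\Lambda}{\sqrt\gamma}\,\Pi_{k+1}^{1/2}+\frac{\eta^2}\gamma\le e^{8/\gamma}\,\Pi_{k+1}^{1/2}+\varepsilon^2 .$$

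Let $k_*$ be the least $k\ge J$ with $\Pi_{k+1}\le\eta^4e^{-16/\gamma}$. It is deterministic, and $k_*\le r$ because $\Pi_{r+1}=0$. Then $\mathbb ED_{k_*}\le\varepsilon^2$. With $w=k_*-J$, minimality and the gap condition give
$$\eta^4e^{-16/\gamma}<\Pi_{k_*}\le e^{-\gamma w(w-1)/2}.\tag{A.2}$$
Since $a\le\log(1/\varepsilon)+1/(2\gamma)$, it follows that
$$w\le1+\sqrt{32/\gamma^2+8a/\gamma}\le1+6/\gamma+3\sqrt{\log(1/\varepsilon)/\gamma}.\tag{A.3}$$
The monotonicity of $D_k$ completes the proof. ∎

Monotonicity and Pinsker's inequality also show that any random index $k'$ satisfies
$$\mathbb E\,\mathrm{TV}_{k'}\le\varepsilon+\mathbb P(k'<k_*).\tag{A.4}$$

### A.3 Proofs for Section 3.2

*Proof of Theorem 3.2(a).* Choose $\gamma\in(0,1]$ with $\mathcal F\subset\mathcal F_\gamma$, and keep the notation of Appendix A.2. We may assume $k_*\ge1$. Lemma A.2(b) and (A.1) give
$$\mathbb P(\kappa<k_*)\le\sqrt\tau\,\Lambda\,h_{k_*}^{-1/2}\prod_{i\le k_*}(1+h_i^{-1}).$$
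Here $h_{k_*}\ge\eta\Pi_{k_*}$ and $\prod_{J<i\le k_*}(1+h_i^{-1})\le(2/\eta)^w/\Pi_{k_*}$. Since $h_{J-i}\ge\eta e^{\gamma i}$, we also have
$$\sum_{i\le J}\log(1+h_i^{-1})\le\log(1+e^a)+\frac1\gamma\int_0^\infty\log(1+e^{a-t})\,dt\le a+1+\frac{a^2/2+2}\gamma .$$
Now use (A.2)–(A.4) and $a=L/2+\log(1/\varepsilon)$, where $L=\log(1/\gamma)$. This gives
$$\mathcal R(\mathcal F_\gamma,\tau,0)\le\varepsilon+\sqrt\tau\,\exp\Big(\frac{L^2}{8\gamma}+C_\varepsilon\frac{1+L}\gamma\Big),\tag{A.5}$$
where $C_\varepsilon$ depends only on $\varepsilon$. Let $\tau\to0$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 3.2(b).* Fix $\tau>0$ and $\varepsilon\in(0,1)$. We find $\gamma_0>0$ such that every problem with gap below $\gamma_0$ has $\mathbb E\,\mathrm{TV}_\kappa\ge1-3\varepsilon$ for some $\lambda$.

Let $N$ be the largest number of eigenvalues, counted with multiplicity, in an interval $(t/2,t]$ with $t>0$. It does not depend on $\lambda$. For any $\lambda$, put $J=\#\{j:h_j>1\}$. Then $\sum_{j>J}h_j\le2N$, so Lemma A.2(a) gives $\mathbb E\Delta_{J+l}\le8Ne^{-2l}$. Let $l_N$ be the least integer $l\ge0$ with $8Ne^{-2l}\le\varepsilon\tau$. By Markov's inequality,
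$$\mathbb P(\kappa\le J+l_N)\ge1-\varepsilon .\tag{A.6}$$
Since $l_N=O(\log N)$, there is $N_0=N_0(\varepsilon,\tau)$ such that $N-l_N\ge24\varepsilon^{-4}$ for all $N\ge N_0$.

*Case 1: $N\ge N_0$.* Choose $\lambda$ so that $(1/2,1]$ contains $N$ eigenvalues. On the event in (A.6), at least $N-l_N$ of the $\nu_i$ at step $\kappa$ exceed $1/2$. Lemma A.1(b) gives $1-\mathrm{TV}_\kappa\le(1+(N-l_N)/24)^{-1/4}\le\varepsilon$.

*Case 2: $N<N_0$.* Choose $M=M(\varepsilon)\ge4$ so large that, by Lemma A.1(b), $\nu_1>M/4$ implies $1-\mathrm{TV}_\kappa\le\varepsilon$. Take $\gamma_0\le\log2$. Pick $j$ with $\log(h_j/h_{j+1})<\gamma_0$, and choose $\lambda$ so that $h_j=M$.

The interval $(1,M]$ contains at most $N_0\lceil\log_2M\rceil$ eigenvalues. By (A.6) and Chebyshev's inequality, with probability at least $1-2\varepsilon$,
$$\kappa\le j+C_1,\qquad |g_j|\le C_2,$$
where $C_1=N_0\lceil\log_2M\rceil+l_{N_0}$ and $C_2=2M/\sqrt\varepsilon$. It suffices to show that $\nu_1>M/4$ on this event. Suppose not, and write $P=P_\kappa$.

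We first bound the slopes of the residual polynomials. Since $\|K-K^{1/2}PK^{1/2}\|=\nu_1\le M/4$, Weyl's inequality gives $\vartheta_i\ge h_i/2\ge M/2$ for $i\le j$. Consequently, at most $C_1$ of the $\kappa$ Ritz values lie below $M/2$, and
$$\sum_{i\le\kappa}\frac1{1+\vartheta_i}\le C_1+2\sum_{i\le j}\frac1{h_i}\le C_1+\frac{8N}M\le C_1+2N_0 .$$
Both statements also hold at each step $k<\kappa$, because the $i$th smallest eigenvalue of $T_k$ is at least the $i$th smallest eigenvalue of $T_\kappa$.

On $[0,M]$, a factor $|\vartheta-t|/(\vartheta+1)$ is at most $1$ if $\vartheta\ge M/2$, and at most $M$ otherwise. The product rule gives
$$\max_{[0,M]}|p_k'|\le C_3\equiv(C_1+2N_0)M^{C_1},\qquad k<\kappa .$$

Next we use the fact that the iteration has not stopped earlier. The residuals $z_k=p_k(K)g$, $0\le k<\kappa$, form an orthogonal basis of $\mathcal K_\kappa$. Put
$$Z=\sum_{k<\kappa}\|z_k\|^{-2},\qquad p=Z^{-1}\sum_{k<\kappa}\|z_k\|^{-2}p_k.$$
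Then $\deg p<\kappa$ and $p(-1)=1$. By (2.1) and (2.2),
$$\tau<\Delta_{\kappa-1}\le\|p(K)g\|^2=1/Z .$$

Finally, consider the unit vector $v=(g_{j+1}q_j-g_jq_{j+1})/(g_j^2+g_{j+1}^2)^{1/2}$. It satisfies
$$|v^\top z_k|\le|g_j|\,|p_k(h_j)-p_k(h_{j+1})|\le C_2C_3M\gamma_0 .$$
Thus $\|Pv\|^2\le(C_2C_3M\gamma_0)^2/\tau$, which is at most $1/4$ for a suitable $\gamma_0=\gamma_0(\varepsilon,\tau)$. Since $K\succeq h_{j+1}vv^\top$ and $h_{j+1}\ge M/2$, we get
$$\nu_1\ge h_{j+1}\|(I-P)v\|^2\ge3M/8,$$
a contradiction. ∎

### A.4 Proofs for Section 3.3

*Upper bounds in Theorem 3.3.* Part (b) follows from (A.5).

For (a), fix $\varepsilon$ and keep the notation of Appendix A.2. All estimates below are uniform over $\mathcal F_\gamma$ and $\lambda$. We discard a few eigenvalues so that the rest grow at least as fast as the squares $1,4,9,\dots$, from which extrapolation to zero is stable.

Let $u=L^3$, which exceeds $1$ for small $\gamma$. Define
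$$j_1=\#\{j:h_j>u\},\qquad j_{i+1}=j_i-\lceil2\gamma^{-1}\log(1+1/i)\rceil .$$
Let $S=\{j_1,\dots,j_t\}$ consist of the positive terms of this sequence. The decrement equals $1$ for $i\ge2/\gamma$. Since $j_{t+1}\le0$, summing the decrements gives
$$j_1\le t+2\gamma^{-1}\log(1+2/\gamma).$$
Also $J-j_1\le1+\gamma^{-1}\log(u/\eta)$, and $k_*-J=O(1/\gamma)$ by (A.3). Together these give
$$k_*-t\le\big(\tfrac52+o(1)\big)L/\gamma .\tag{A.7}$$

It remains to show that $\mathbb P(\kappa<t)\to0$, and we may assume $t\ge1$. The numbers $x_i=h_{j_i}$ satisfy $x_1>u$ and
$$x_{i+1}/x_i\ge\max\{(1+1/i)^2,\ e^\gamma\}.$$
Hence $|1-x_k/x_i|\ge|1-k^2/i^2|$ for all $i,k\le t$, and
$$|\ell_{j_k,S}(0)|=\prod_{i\ne k}\Big|1-\frac{x_k}{x_i}\Big|^{-1}\le\prod_{i\ne k}\frac{i^2}{|i^2-k^2|}=\frac{2\,(t!)^2}{(t-k)!\,(t+k)!}\le2 .$$
From $x_i\ge ui^2$ we get $\prod_i(1+1/x_i)\le e^2$. Using this quadratic growth up to $i_0=\lceil1/\gamma\rceil$, and geometric growth afterwards, we get $\sum_ix_i^{-1/2}\le u^{-1/2}(3+\log i_0)$.

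Lemma A.2(b) now gives $\mathbb P(\kappa<t)=O(L^{-1/2})$. For $c>5/2$, (A.4) and (A.7) show that the limit superior of $\mathcal R$ is at most $\varepsilon$, which was arbitrary. ∎

*Lower bounds in Theorem 3.3.* Take $h_j=h_1e^{-\gamma(j-1)}$ for $j\le r=\lceil\gamma^{-2}\rceil$.

Suppose that a deterministic $k=O(L/\gamma)$ satisfies $h_{k+1}=\gamma^{\zeta+o(1)}$ for a constant $\zeta<1/2$. The $\lceil1/\gamma\rceil$ eigenvalues starting with $h_{k+1}$ are all at least $h_{k+1}/e$, so
$$\sum_{j>k}\frac{h_j^2}{1+h_j}\ge\frac1{2\gamma}\min(1,h_{k+1}/e)^2\longrightarrow\infty .$$
By Lemma A.1(b), the TV error then tends to $1$, uniformly over the data and over all steps up to $k$. So it suffices to find such a $k$ by which the iteration has ended with probability tending to one.

For (a), take $h_1=(\gamma L)^{-2}$ and $l=\lceil1/\gamma\rceil$. Lemma A.2(a) with $J=0$ gives
$$\mathbb E\Delta_l\le8\gamma^{-1}h_1e^{-(4+o(1))L}\to0.$$
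Hence $\mathbb P(\kappa\le l)\to1$. The index $k=l+\lceil cL/\gamma\rceil$ has $\zeta=c-2<1/2$.

For (b), take $h_1=1$ and $k=\lceil\zeta L/\gamma\rceil$, where $\sqrt c<\zeta<1/2$. Lemma A.2(a) with $J=k$ and $l=0$ gives
$$\mathbb E\Delta_k\le8\gamma^{-1}e^{-\gamma k(k-1)}=o\big(e^{-cL^2/\gamma}\big).$$
Hence $\mathbb P(\kappa\le k)\to1$. ∎

### A.5 Proofs for Section 4

*Proof of Theorem 4.1.* We may assume that $k$ is at most the breakdown step. Let
$$f(x)=\frac{\log(1+x)}{x(1+x)}=\int_1^\infty\Big(\frac1{1+x}-\frac1{t+x}\Big)\frac{dt}{t(t-1)} .$$
Then $\widetilde\phi_\infty=g^\top f(K)g$, and $\widetilde\phi_k=\|g\|^2e_1^\top f(\lambda^{-2}T_k)e_1$ is its Gauss quadrature approximation. This rule is exact for polynomials of degree at most $2k-1$ [8].

Let $G(t)$ be the error of the rule for $x\mapsto1/(t+x)$, and put $\pi(x)=\prod_i(x-\vartheta_i)$. The function $(1-\pi(x)^2/\pi(-t)^2)/(t+x)$ is a polynomial of degree at most $2k-1$ that agrees with $1/(t+x)$ at the Ritz values. Therefore
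$$G(t)=\frac1{\prod_i(t+\vartheta_i)^2}\sum_j\frac{g_j^2\,\pi(h_j)^2}{t+h_j},\qquad G(1)=\Delta_k .$$
For $t\ge1$ and $x\ge0$, we have $1\le(t+x)/(1+x)\le t$. Thus $t^{-2k-1}\Delta_k\le G(t)\le\Delta_k$. Substituting $u=1/t$,
$$0\le\widetilde\phi_\infty-\widetilde\phi_k=\int_1^\infty\frac{G(1)-G(t)}{t(t-1)}\,dt\le\Delta_k\int_0^1\frac{1-u^{2k+1}}{1-u}\,du,$$
which is (4.2).

For sharpness, fix a problem and data with $\Delta_k>0$, and let $\lambda\to\infty$. Then $G(t)/G(1)\to t^{-2k-1}$, and dominated convergence applies.

Finally, the Gaussian KL formula and (2.1) give
$$2D_{\rm KL}(\rho_{\rm post}\|\rho_{\rm prior})=\phi_D+\sum_j(\xi_j^2-1)\frac{h_j}{1+h_j}.$$
Both differences in the theorem therefore have the form $\sum_ja_j(\xi_j^2-1)$ with $0\le a_j\le\log(1+h_j)$. ∎

*Proof of Theorem 4.2.* We bound the risk averaged over a random problem. Let $k_i=\lceil\sqrt{n_i}\rceil$, so that $k_i\le n_i\le k_i^2\le2n_i$. Give $t_i$ the multiplicity $n_i'=n_i+\omega_ik_i$, where the $\omega_i$ are independent fair bits. Let $\Sigma$ be the corresponding $m\times n$ diagonal matrix of singular values, and put $A=O_1\Sigma O_2^\top$ with independent Haar orthogonal matrices $O_1,O_2$.

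We can write $b=O_1b_0$, where $b_0\sim\mathcal N(0,I+\Sigma\Sigma^\top)$ and $(\Sigma,b_0)$ is independent of $O_1,O_2$. The gen-GK scalars are those of $(\Sigma,b_0)$. Given $(\Sigma,b_0)$, the vectors form two independent, uniformly distributed orthonormal frames, whose sizes are determined by the scalars. So the vectors add no information about $\omega$.

The scalars depend only on the norms of the components of $b_0$ in the eigenspaces of $\Sigma\Sigma^\top$. They are thus functions of variables $X_i\sim\chi^2_{n_i'}$, $1\le i\le p$, and $X_0\sim\chi^2_{m-\sum n_i'}$, which are independent given $\omega$.

For integers $a\ge1$ and $k\ge0$, the squared affinity between $\chi^2_a$ and $\chi^2_{a+k}$ is
$$\frac{\Gamma(a/2+k/4)^2}{\Gamma(a/2)\,\Gamma(a/2+k/2)}\ge\exp\Big(-\frac{3k^2}{8a}\Big),\tag{A.8}$$
because $(\log\Gamma)''(x)\le x^{-1}+x^{-2}\le6/a$ for $x\ge a/2$. In particular, the possible laws of $X_0$ merge in total variation as $m\to\infty$. An estimator can be clipped to the bounded range of $\phi_D$, so discarding $X_0$ changes the optimal average risk by $o(1)$.

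Given $X_1,\dots,X_p$, the bits are independent. If $f_0,f_1$ are the two possible densities of $X_i$, then Cauchy–Schwarz and (A.8) give
$$\mathbb E\operatorname{Var}(\omega_i\mid X_i)=\frac12\int\frac{f_0f_1}{f_0+f_1}\ge\frac14\Big(\int\sqrt{f_0f_1}\Big)^2\ge\frac{e^{-3/4}}4 .$$
Since $\phi_D=\sum_in_i'\log(1+t_i)$, the average mean square error is at least
$$\frac{e^{-3/4}}4\sum_ik_i^2\log^2(1+t_i)-o(1)\ge\frac{e^{-3/4}}8\sigma^2-o(1).$$
For large $m$ this exceeds $\sigma^2/25$, uniformly over estimators. Some $A$ therefore has the stated error. ∎

### A.6 Proof for Section 5

*Proof of Proposition 5.1.* The step count follows the classical analysis of CG for algebraic decay; compare [6, Chapter 7]. Take $J=\lfloor N^{p/(p+2)}\rfloor$. Then $\sqrt{1+h_{J+1}}=O(J)$ and $\sum_jh_j=O(N^p)$. By Lemma A.2(a), there is a constant $C$ such that $\kappa\le CJ\log N=o(N)$ with probability tending to one.

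Since $h_j\ge c_1$ for $j\le N$, Lemma A.1(b) gives $\mathrm{TV}_\kappa\to1$ in probability. For the same reason, $\phi_D\ge\lfloor N\rfloor\log(1+c_1)$. On the other hand,
$$\widehat\phi_\kappa\le\kappa\log(1+h_1)=O_{\mathbb P}(J\log^2N).$$
Finally, $\sigma^2\le2N\int_0^\infty\log^2(1+c_2t^{-p})\,dt=O(N)$, and the error (4.2) at step $\kappa$ is $O_{\mathbb P}(\log N)$. Theorem 4.1 gives the last claim. ∎
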